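\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\sC}{\mathsf C}
\newcommand{\sM}{\mathsf M}
\newcommand{\tmix}{t_{\mathrm{mix}}}
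\numberwithin{equation}{section}

\title{Poincar\'e's Inequality on Sliding-Window Occupation Measures\\ and the Critical Dimension Six}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be an irreducible reversible kernel on a finite set, with eigenvalues $1=\lambda_1>\lambda_2\ge\cdots$. Let $\sC_n(P)$ be the Poincar\'e constant of the occupation counts of a stationary window of length $n$, for the Dirichlet form obtained by shifting the window. Xiang and Zhang showed that the worst case over $m$ states has order $mn/\Gap(P)$. We prove a bound in which the number of states does not appear:
\[
 \sC_n(P)\le C\Bigl(n\,\tmix+\min\bigl\{n^2,\sqrt{n\cT}\bigr\}\Bigr),
 \qquad \cT=\sum_{i\ge2}\frac{\lambda_i^2}{(1-\lambda_i)^3}.
\]
Here $C$ is universal and $\tmix$ is the mixing time of the continuous-time chain. For lazy simple random walk on $\Z_N^d$, the bound is attained for all $n$ and $N$, up to constants depending on $d$. In particular, linear statistics determine the Poincar\'e constant of this walk, uniformly in $n$ and $N$, if and only if $d\le5$. For Brownian motion on a closed connected $d$-dimensional manifold and $C^1$ functions of its occupation measure, the constant for a window of length $T\ge1$ has order $T$ when $d\le5$ and order $T^2$ when $d\ge6$. The threshold lies two dimensions above the one at which Brownian paths become simple. The proof combines reversal of a closed loop, a trace inequality on the tree of paths, and a martingale absorption argument.
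\end{abstract}

\tableofcontents

\section{Introduction}

A Poincar\'e inequality controls the variance of every observable by the effect of one small move. A basic question is which observables come close to equality. For log-concave measures, Kannan, Lov\'asz and Simonovits~\cite{KLS} conjectured that linear functions do so up to a universal factor; a dimension-free bound is the subject of the recent preprint~\cite{BK}. With this circle of problems as motivation, Xiang and Zhang~\cite{XZ} studied a Poincar\'e inequality for the occupation counts of a Markov chain.

Let $P$ be an irreducible reversible kernel on a set $\Omega$ of $m\ge2$ states, with stationary law $\pi$. Let $(X_t)_{t\in\Z}$ be the stationary chain, and let $e_x$ be the unit vector indexed by $x$. For $n\ge1$ and a real function $F$ of count vectors, put
\[
 K_t=\sum_{j=0}^{n-1}e_{X_{t+j}},\qquad H_t=F(K_t),\qquad
 \cD(F)=\frac12\E(H_1-H_0)^2 .
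\]
This is the Dirichlet form of the projected count kernel $\widetilde P_n(k,k')=\Pp(K_1=k'\mid K_0=k)$.

\begin{definition}[Window Poincar\'e constant]
$\sC_n(P)$ is the least constant $\sC\ge0$ such that $\Var(H_0)\le \sC\,\cD(F)$ for all $F$. It equals $1/\Gap(\widetilde P_n)$ unless $K_0$ is deterministic.
\end{definition}

Linear functions $F$ suggest that $\sC_n(P)$ should have order $n/\Gap(P)$. Xiang and Zhang proved that $\sC_n(P)\le1080\,mn/\Gap(P)$, and built chains with nested rare states for which the factor $m$ is needed. This settles the order in the worst case. It leaves open which feature of a given chain makes nonlinear observables slower than linear ones, and it gives no bound for a diffusion, where $m$ is infinite.

We show that the loss is controlled by the mixing time and by the third power of the Green operator. For random walks on tori and for Brownian motion on closed manifolds, this gives the exact order of the constant and reveals a transition in dimension six.

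\subsection{Notation and conventions}

The eigenvalues of $P$ are $1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_m\ge-1$, and $\gamma=\Gap(P)=1-\lambda_2$. Define
\[
 \cT=\sum_{i=2}^m\frac{\lambda_i^2}{(1-\lambda_i)^3},\qquad
 \tmix=\inf\Bigl\{t:\max_x\|e^{t(P-I)}(x,\cdot)-\pi\|_{\mathrm{TV}}\le\tfrac14\Bigr\}.
\]
Both are finite for periodic chains as well. We write $\|\cdot\|$ for $L^2$ norms. The positive constants $C,c$ may change between occurrences. They are universal in Sections~\ref{sec:prelim}--\ref{sec:assembly}, depend only on $d$ in Section~\ref{sec:torus}, and depend only on the manifold in Section~\ref{sec:bm}. The symbol $\asymp$ denotes two-sided bounds with such constants.

\subsection{Main results}

\begin{theorem}[State-space-free bound]\label{thm:main}
There is a universal constant $C$ such that, for every finite irreducible reversible kernel $P$ and every $n\ge1$,
\begin{equation}\label{eq:main}
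 \sC_n(P)\le C\Bigl(n\,\tmix+\min\bigl\{n^2,\sqrt{n\cT}\bigr\}\Bigr).
\end{equation}
\end{theorem}

The minimum is at most $n\cT^{1/3}$. Moreover, $\tmix\le C\sum_{i\ge2}(1-\lambda_i)^{-1}$ by \cite[Chapter~4]{AF}. Hence
\[
 \frac{\sC_n(P)}n\le C\bigl(\tmix+\cT^{1/3}\bigr)
 \le C'\sum_{i\ge2}\frac1{1-\lambda_i}\le \frac{C'm}\gamma ,
\]
which recovers the uniform bound of~\cite{XZ} with a larger numerical constant. The mixing time in \eqref{eq:main} cannot be replaced by $1/\gamma$: the examples of~\cite{XZ} have $\sC_n\ge mn/\gamma$, while $\cT\le m/\gamma^3$. The next theorem shows that the second term is also needed, with its precise dependence on $n$.

\begin{theorem}[Exact order on tori]\label{thm:torus}
Let $P$ be lazy simple random walk on $\Z_N^d$. For all $N\ge3$ and $n\ge1$, with constants depending only on $d$,
\[
 \sC_n(P)\asymp
 \begin{cases}
  nN^2,&d\le5,\\[2pt]
  nN^2+\min\bigl\{n^2,\sqrt{nN^6\log N}\bigr\},&d=6,\\[2pt]
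  nN^2+\min\bigl\{n^2,\sqrt{nN^d}\bigr\},&d\ge7.
 \end{cases}
\]
\end{theorem}

The best constant for linear $F$ has order $nN^2$ in every dimension (Lemma~\ref{lem:linear}). Linear statistics are therefore extremal up to a bounded factor when $d\le5$. For $d\ge7$, the factor diverges exactly in the range $N^2\ll n\ll N^{d-4}$. For $d=6$, it diverges exactly in the range $N^2\ll n\ll N^2\log N$. For comparison, the bound of~\cite{XZ} on the torus has order $nN^{d+2}$.

Because \eqref{eq:main} does not involve $m$, it passes to the continuum. Let $\sM$ be a smooth compact connected Riemannian manifold without boundary. Let $X$ be stationary Brownian motion on $\sM$, and let $\mu_T=\int_0^T\delta_{X_t}\,dt$. Give the finite positive measures on $\sM$ the weak topology. A continuous function $F$ of such measures is called $C^1$ if there is a jointly continuous $F'$ with
\[
 F(\nu)-F(\mu)=\int_0^1\!\!\int_{\sM}F'\bigl(\mu+s(\nu-\mu),x\bigr)\,(\nu-\mu)(dx)\,ds .
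\]
Smooth functions of finitely many integrals of continuous functions are examples. Differentiating along the window shift gives the energy
\[
 \cD(F)=\frac12\E\bigl(F'(\mu_T,X_T)-F'(\mu_T,X_0)\bigr)^2 .
\]
Let $\sC_T(\sM)$ be the least constant such that $\Var F(\mu_T)\le\sC_T(\sM)\cD(F)$ for all $C^1$ functions $F$.

\begin{theorem}[Critical dimension six]\label{thm:bm}
Let $d=\dim\sM\ge1$. For $T\ge1$, with constants depending only on $\sM$,
\[
 \sC_T(\sM)\asymp T\quad\text{if }d\le5,
 \qquad\qquad
 \sC_T(\sM)\asymp T^2\quad\text{if }d\ge6 .
\]
\end{theorem}

\begin{remark}[Dimensions four and five]
One might expect the transition at $d=4$. From that dimension on, Brownian motion has no double points (see~\cite{DEK} for Euclidean space), so $\mu_T$ determines the path up to time reversal. If $f$ is a nonconstant Laplace eigenfunction, then $\int_0^T\sin(\pi t/T)f(X_t)\,dt$ is almost surely a measurable function of $\mu_T$. Its variance has order $T$, and its derivative under the shift has mean square of order $1/T$. Thus regularity of $F$ is essential when $d=4,5$. A $C^1$ function is constrained by the self-intersecting paths, even though they have probability zero.
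\end{remark}

\subsection{Proof sketch of Theorem~\ref{thm:main}}

A shift changes only the two ends of the window, whereas the variance is produced throughout its interior. We bring an interior piece to an end without changing the counts.

Write the path as $A\alpha B$, where $\alpha$ is an interior piece of length about $L=\tmix+\sqrt{\cT/n}$. Slide the window into the past along a path $\beta$ which is forced to arrive at the first state of $B$. This closes a loop. Reverse the loop, and slide back along $\alpha$. The result is $\bar A\beta B$, where the bar denotes reversal. The piece $\alpha$ has disappeared, and only the two slides have cost energy.

The forced slide is very unlikely under the stationary law, so a comparison of densities does not bound its cost. We use a trace inequality instead. It requires a bound on a potential, whose mean is a triangle formed by $\alpha$, $\beta$ and a Green function joining them. This is the origin of $\cT$. Outside an event of small conditional probability, the slides cost $CL^2\cD(F)$. Summing over $n/L$ pieces gives $CnL\cD(F)$, and the exceptional events contribute a small multiple of the variance.

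\subsection{Related work and explanation}

The closest work is~\cite{XZ}. It followed a paper of Xiang, Xin and Zhang~\cite{XXZ}, which treated strictly positive kernels with constants depending on $P$. Lemma~\ref{lem:linear} below is the linear-statistic computation of those papers, and Lemma~\ref{lem:short} is a variant of the adjacent-block estimate in~\cite{XZ}. For long windows, \cite{XZ} rearranges excursions from a fixed state and pays for its hitting time. Here the end of the path only has to reach some other point of the same path.

Several ingredients are borrowed. Reversal of a loop closed by an endpoint is P\'osa's rotation~\cite{Posa}. The condition verified in Section~\ref{sec:trace} is the tree condition of Arcozzi, Rochberg and Sawyer~\cite{ARS}. The embedding derived from it uses the same maximal-function argument as the stopped Carleson--Hardy inequality of~\cite{XZ}. Absorbing unlikely constraints in a martingale decomposition is an idea of Martinelli and Toninelli~\cite{MT}.

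Dimension six is known to be critical in related hitting problems. Lyons~\cite{Lyons} identified it as the threshold for quasi-every Brownian path to be self-avoiding. Schapira~\cite{Schapira} showed that it is critical for the branching capacity of a random walk range; see also~\cite{BDH}. Heuristically, the end of a window that moves back and forth traces a four-dimensional branching walk, and this must meet a two-dimensional path. These results are not used in our proofs. On the spectral side, $\sum_{i\ge2}(1-\lambda_i)^{-1}$ is the average hitting time~\cite{AF}, and $\sum_{i\ge2}(1-\lambda_i)^{-2}$ governs the intersection time of lazy transitive chains~\cite{PSSS}. Theorem~\ref{thm:main} involves the next power.

\subsection{Proof roadmap and paper structure}

Section~\ref{sec:prelim} treats short windows and introduces bridges of geometric length. Section~\ref{sec:trace} proves the trace inequality, Section~\ref{sec:loop} applies it to the loop reversal, and Section~\ref{sec:assembly} completes the proof of Theorem~\ref{thm:main}. Sections~\ref{sec:torus} and~\ref{sec:bm} construct slow observables and prove Theorems~\ref{thm:torus} and~\ref{thm:bm}.

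\section{Short windows, legs, and bridges}\label{sec:prelim}

Until the end of Section~\ref{sec:assembly}, we assume $\E H_0=0$ and write
\[
 \sigma^2=\E H_0^2,\qquad \cD=\cD(F),\qquad \psi(x)=\E[H_0\mid X_0=x].
\]
Stationarity and the triangle inequality give
\begin{equation}\label{eq:slide}
 \|H_s-H_t\|^2\le2(s-t)^2\cD .
\end{equation}

\subsection{Linear statistics and short windows}

\begin{lemma}[Linear statistics]\label{lem:linear}
If $P$ has nonnegative spectrum, the supremum of $\Var(H_0)/\cD(F)$ over nonconstant linear statistics lies in $[n/\gamma,2n/\gamma]$.
\end{lemma}

\begin{proof}
For $F(k)=\sum_xk_xf(x)$, both quadratic forms in $f$ are diagonal in an eigenbasis of $P$. An eigenvalue $\lambda\in[0,1)$ gives the ratio $(1-\lambda^n)^{-1}\sum_{0\le i,j<n}\lambda^{|i-j|}$. Each row sum lies between $(1-\lambda^n)/(1-\lambda)$ and twice that number.
\end{proof}

\begin{lemma}[Short windows]\label{lem:short}
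For every $n\ge1$, we have $\sC_n(P)\le3n^2+4n/\gamma$.
\end{lemma}

\begin{proof}
By reversibility, $\psi(x)=\E[H_0\mid X_{n-1}=x]$ as well. The variables $H_0$ and $H_{n-1}$ are independent given $X_{n-1}$, so $\E H_0H_{n-1}=\|\psi\|^2$. Thus
\[
 \|H_0-\psi(X_0)\|^2=\|H_0-\psi(X_{n-1})\|^2=\sigma^2-\|\psi\|^2
 =\tfrac12\|H_0-H_{n-1}\|^2\le(n-1)^2\cD .
\]
It follows that $\|\psi(X_0)-\psi(X_j)\|\le2n\sqrt{\cD}$ for $j\in\{n-1,n\}$. Take the odd value of $j$, which is at least $n/2$. Then $2(1-\lambda_2^j)\|\psi\|^2\le4n^2\cD$ and $1-\lambda_2^j\ge j\gamma/(1+j\gamma)$. Hence $\|\psi\|^2\le(2n^2+4n/\gamma)\cD$.
\end{proof}

\subsection{Legs and bridges}

Fix
\begin{equation}\label{eq:L}
 \varepsilon_0=10^{-3},\qquad
 L=\Bigl\lceil1+8\tmix/\varepsilon_0+\sqrt{\cT/n}\,\Bigr\rceil,\qquad
 \Lambda=80L/\varepsilon_0,\qquad \theta=1-1/L,
\end{equation}
and define
\[
 R=\frac1L\sum_{j\ge0}\theta^jP^j=\bigl(I+(L-1)(I-P)\bigr)^{-1},\qquad
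 Q=PR,\qquad g(x,y)=\frac{Q(x,y)}{\pi_y}.
\]
The function $g$ is symmetric. We use three standard facts about reversible chains in continuous time \cite[Chapter~4]{AF}. The separation $s(t)=1-\min_{x,y}e^{t(P-I)}(x,y)/\pi_y$ is submultiplicative; $s(2\tmix)\le3/4$; and $\tmix\ge(\log2)/\gamma\ge(\log2)/2$.

\begin{lemma}[Resolvent bounds]\label{lem:resolvent}
We have $g\ge1-\varepsilon_0$ and $\tr(P^2R^3)\le1+8n/L$.
\end{lemma}

\begin{proof}
The kernel $R$ is the average of $e^{t(P-I)}$ over an exponential time of mean $L-1$. Since $\int_0^\infty s(t)\,dt\le8\tmix$, we get $R(x,y)/\pi_y\ge1-8\tmix/(L-1)\ge1-\varepsilon_0$. This passes to $PR$. For $i\ge2$, the corresponding eigenvalue of $R$ is positive and at most $2/(L(1-\lambda_i))$. So $\tr(P^2R^3)\le1+8\cT/L^3$, and $\cT\le nL^2$.
\end{proof}

For a path $w=(w_0,\dots,w_j)$, write $|w|=j$. Let $\bar w$ be its reversal, and let $w^-$ be $w$ without its last step. Concatenation identifies the shared endpoint, and $v\preceq w$ means that $v$ is an initial segment of $w$.

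Let $\ell\ge1$ be geometric with mean $L$, so that $\Pp(\ell>j)=\theta^j$. A \emph{leg} from $x$ is the chain started at $x$ and run for an independent time distributed as $\ell$. Its endpoint has law $Q(x,\cdot)$. A \emph{bridge} from $x$ to $y$ is a leg from $x$ conditioned to end at $y$. By detailed balance, its reversal is a bridge from $y$ to $x$. The following consequence of Lemma~\ref{lem:resolvent} is used repeatedly.

\begin{itemize}
\item[(B)] A bridge from $x$ to a random point $y\sim\pi$ has density $1/g(x,y)\le(1-\varepsilon_0)^{-1}\le2$ with respect to a leg from $x$.
\end{itemize}

\section{A trace inequality for bridges}\label{sec:trace}

The next lemma bounds the change of a function along a bridge by its energy along the unconditioned chain. The potential $V$ involves only the targets with index at most $r$. This one-sided form will make our constraint independent of the path beyond the loop.

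\begin{lemma}[One-sided trace inequality]\label{lem:trace}
Fix states $y,z_1,\dots,z_n$. Let $r$ be uniform on $\{1,\dots,n\}$, let $\beta$ be a bridge from $y$ to $z_r$, and put
\[
 V=\frac1n\sum_{0\le j<|\beta|}\ \sum_{i=1}^rg(\beta_j,z_i).
\]
For every real function $\varphi$ on finite paths starting at $y$,
\[
 \E\Bigl[\one_{\{|\beta|\le\Lambda,\,V\le\Lambda\}}\bigl(\varphi(\beta^-)-\varphi(y)\bigr)^2\Bigr]
 \le16\Lambda\sum_{s=1}^{\Lambda}\E_y\bigl(\varphi(X_0,\dots,X_s)-\varphi(X_0,\dots,X_{s-1})\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $(\beta,r)$ restricted to $\{|\beta|\le\Lambda,V\le\Lambda\}$. For a path $w$ from $y$ with $1\le|w|\le\Lambda$, let $p(w)$ be the product of its transition probabilities, and set $S_w=\{(\beta,r):w\preceq\beta^-\}$. We discard the paths with $\nu(S_w)=0$, and put $c_w=\nu(S_w)^2/p(w)$.

If $w$ ends at $x$, the memoryless property of $\ell$ gives
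\[
 \nu(S_w\cap\{r=i\})\le\frac1n\,\theta^{|w|}p(w)\frac{g(x,z_i)}{g(y,z_i)}\le\frac2n\,p(w)\,g(x,z_i).
\]
Write $\nu(S_w)^2$ as a double integral and order the two target indices. For every $v$, this gives
\begin{equation}\label{eq:tree}
 \sum_{w\succeq v}c_w
 \le2\int_{S_v}\sum_{w\preceq\beta^-}\sum_{i\le r'}\frac{\nu(S_w\cap\{r=i\})}{p(w)}\,d\nu(\beta,r')
 \le4\int_{S_v}V\,d\nu\le4\Lambda\,\nu(S_v).
\end{equation}

Let $u=\varphi(\beta^-)-\varphi(y)$. Let $u_w$ be the $\nu$-average of $|u|$ on $S_w$, and let $u^*=\max_wu_w\one_{S_w}$. For $t>0$, the set $\{u^*>t\}$ is the disjoint union of the sets $S_v$ over the minimal $v$ with $u_v>t$. By \eqref{eq:tree},
\[
 \sum_{w:\,u_w>t}c_w\le4\Lambda\,\nu(u^*>t).
\]
Integrate against $2t\,dt$ and apply Doob's $L^2$ inequality. We obtain $\sum_wc_wu_w^2\le16\Lambda\int u^2d\nu$.

Finally, $u=\sum_w\nabla\varphi(w)\one_{S_w}$, where $\nabla\varphi(w)=\varphi(w)-\varphi(w^-)$. Therefore
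\[
 \int u^2d\nu\le\sum_w|\nabla\varphi(w)|\,\nu(S_w)u_w
 \le\Bigl(\sum_wp(w)\nabla\varphi(w)^2\Bigr)^{1/2}\Bigl(16\Lambda\int u^2d\nu\Bigr)^{1/2}.
\]
All sums are finite, and the claim follows.
\end{proof}

\section{Reversing a closed loop}\label{sec:loop}

In this section $n\ge4\Lambda$, and $n_0=n-2\Lambda\ge n/2$. For an infinite path $w$, put $\Phi(w)=F(\sum_{j<n}e_{w_j})$.

\subsection{Connectors and the triangle estimate}

A \emph{connector} from $x$ to $z$ is a path $\alpha=\alpha^1\alpha^2\alpha^3$ built in three stages. The piece $\alpha^1$ is the chain run from $x$ for $L$ steps. The piece $\alpha^2$ is a bridge from there to an independent point of law $\pi$. The piece $\alpha^3$ is a bridge from that point to $z$. The three pieces are retained as part of the data.

Let $A$ be a stationary path whose length is independent and uniform on $\{0,\dots,n_0-1\}$. Let $B$ be an independent infinite stationary path, and set $z=B_0$. Given $A$ and $B$, take two independent connectors: $\alpha$ from the last state of $A$ to $z$, and $\beta$ from the first state of $A$ to $z$. By reversibility,
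\begin{equation}\label{eq:symmetry}
 (A,\alpha,\beta,B)\ \stackrel d=\ (\bar A,\beta,\alpha,B).
\end{equation}
Define
\[
 V_\beta=\frac1n\sum_{0\le j<|\beta^3|}\sum_{i=1}^{|A\alpha|}g\bigl(\beta^3_j,(A\alpha)_i\bigr),\qquad
 V_\alpha=\frac1n\sum_{0\le j<|\alpha^3|}\sum_{i=1}^{|\bar A\beta|}g\bigl(\alpha^3_j,(\bar A\beta)_i\bigr).
\]
Let $\cG$ be the event that $|\alpha|,|\beta|,V_\alpha,V_\beta$ are all at most $\Lambda$. It is invariant under the exchange in \eqref{eq:symmetry}, and it depends on $B$ only through $z$.

\begin{lemma}[Triangle estimate]\label{lem:triangle}
Almost surely, $\Pp(\cG^c\mid A,\alpha^1)\le\varepsilon_0$.
\end{lemma}

\begin{proof}
We work conditionally on $(A,\alpha^1)$. By (B), each bridge has mean length at most $2L$. So $|\alpha|$ and $|\beta|$ have mean at most $5L$.

Consider the terms of $V_\beta$ with $i\le|A\alpha^1\alpha^2|$. The path $\beta^3$ is a bridge between two independent points of law $\pi$, and it is independent of $(A,\alpha^1,\alpha^2)$. Since $\sum_y\pi_yg(y,x)=1$, property (B) gives $\E\sum_{j<|\beta^3|}g(\beta_j^3,x)\le2L$ for every $x$. The mean number of these indices $i$ is at most $n_0+3L\le n$. Their contribution to $\E V_\beta$ is therefore at most $2L$.

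The remaining terms involve only $(\alpha^3,\beta^3)$, which is independent of $(A,\alpha^1)$. The reversals of these two paths have joint density at most $4$ with respect to two independent legs from $z\sim\pi$. Realize those legs as the future and the past of $X$. Since $\E g(X_0,X_t)=\tr(P^tQ)$, the remaining contribution is at most
\[
 \frac4n\sum_{j\ge1}\sum_{k\ge0}\theta^{j-1}\theta^k\,\E g(X_{-j},X_k)
 =\frac{4L^2}n\tr(P^2R^3)\le33L .
\]
Thus $\E V_\beta\le35L$. The same proof applies to $V_\alpha$, because $\alpha^3$ is independent of $(A,\alpha^1,\beta^1,\beta^2)$. By Markov's inequality, $\cG^c$ has probability at most $80L/\Lambda=\varepsilon_0$.
\end{proof}

\subsection{Removing an interior piece}

\begin{proposition}[Loop reversal]\label{prop:loop}
We have
\[
 \E\Bigl[\one_{\cG}\bigl(\Phi(A\alpha B)-\Phi(\bar A\beta B)\bigr)^2\Bigr]\le CL^2\cD .
\]
\end{proposition}

\begin{proof}
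Each of the paths $\overline{\beta^-}A\alpha B$ and $\overline{\alpha^-}\bar A\beta B$ consists of $|A|+|\alpha|+|\beta|-1$ letters followed by $B$. These two initial words are reversals of each other, and on $\cG$ they have fewer than $n$ letters. Hence
\[
 \Phi\bigl(\overline{\beta^-}A\alpha B\bigr)=\Phi\bigl(\overline{\alpha^-}\bar A\beta B\bigr)\qquad\text{on }\cG .
\]
By \eqref{eq:symmetry}, it suffices to prove, for $Y=A\alpha B$ and $r=|A\alpha|$, that
\begin{equation}\label{eq:forced}
 \E\Bigl[\one_{\{r\le n,\ |\beta^3|\le\Lambda,\ V_\beta\le\Lambda\}}
 \bigl(\Phi(\overline{\beta^-}Y)-\Phi(Y)\bigr)^2\Bigr]\le CL^2\cD .
\end{equation}

Given $(Y,r)$, the path $\beta$ is a connector from $Y_0$ to $Y_r$. Apply (B) to $\alpha^2$ and $\alpha^3$, and use the uniform law of $|A|$. For every $i$, we get
\[
 \Pp(Y\in\cdot\,,\ r=i)\le\frac4{n_0}\,\Pp\bigl((X_t)_{t\ge0}\in\cdot\bigr).
\]
At the cost of a factor $8$, we may therefore assume in \eqref{eq:forced} that $Y=(X_t)_{t\ge0}$, and that $r$ is independent of $Y$ and uniform on $\{1,\dots,n\}$.

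Put $\varphi(w)=\Phi(\bar wY)$ and $\xi=\beta^1\beta^2$. An unconditioned chain from $X_0$, conditionally independent of $Y$, can be realized as the past of $X$. Along it, $\varphi$ takes the values $H_0,H_{-1},H_{-2},\dots$. By (B) and \eqref{eq:slide},
\[
 \E\bigl(\varphi(\xi)-\Phi(Y)\bigr)^2\le2\|H_{-L-\ell}-H_0\|^2\le20L^2\cD .
\]
Now condition on $(Y,\xi)$, which is independent of $r$. Apply Lemma~\ref{lem:trace} to the bridge $\beta^3$, the targets $z_i=Y_i$, and the function $w\mapsto\varphi(\xi w)$. Averaging and using (B) once more gives
\[
 \E\Bigl[\one_{\{|\beta^3|\le\Lambda,\,V_\beta\le\Lambda\}}\bigl(\varphi(\beta^-)-\varphi(\xi)\bigr)^2\Bigr]
 \le32\Lambda\sum_{s=1}^\Lambda\|H_{-L-\ell-s}-H_{-L-\ell-s+1}\|^2=64\Lambda^2\cD .
\]
Since $\Lambda/L$ is a universal constant, \eqref{eq:forced} follows.
\end{proof}

\section{Proof of the state-space-free bound}\label{sec:assembly}

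\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $\sigma^2\le CnL\cD$. Together with \eqref{eq:L} and Lemma~\ref{lem:short}, this gives \eqref{eq:main}. If $n<4\Lambda$, the claim follows from Lemma~\ref{lem:short}. Assume that $n\ge4\Lambda$.

For a finite path $w$, let $\phi(w)$ be the mean of $\Phi$ when $w$ is continued by the chain. Then
\[
 M_t=\phi(X_0,\dots,X_t)=\E[H_0\mid X_s,\ s\le t]\qquad(t\ge0)
\]
is a martingale, and
\begin{equation}\label{eq:split}
 \sigma^2=\|M_L\|^2+\|M_{n_0}-M_L\|^2+\|H_0-M_{n_0}\|^2 .
\end{equation}

\smallskip\noindent\emph{The two ends.}
The variable $H_{-2\Lambda}$ is determined by the path up to time $n_0$. So the last term of \eqref{eq:split} is at most $\|H_0-H_{-2\Lambda}\|^2\le8\Lambda^2\cD$. Next, $Q(x,y)=(1-\varepsilon_0)\pi_y+\varepsilon_0Q'(x,y)$ for a Markov kernel $Q'$ preserving $\pi$. Hence $\|Q\psi\|\le\varepsilon_0\sigma$. The conditional mean of $H_{L+\ell}$ given the path up to time $L$ is $Q\psi(X_L)$. Therefore
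\[
 \|M_L\|^2\le2\|H_0-H_{L+\ell}\|^2+2\varepsilon_0^2\sigma^2\le20L^2\cD+2\varepsilon_0^2\sigma^2 .
\]

\smallskip\noindent\emph{Two copies of the interior piece.}
In the construction of Section~\ref{sec:loop}, add a copy $\alpha'$ of $\alpha$, independent of $(\alpha,\beta)$ given $(A,B)$. Let $\cG'$ be the event $\cG$ for $(A,\alpha',\beta)$, and put
\[
 J=\one_{\cG\cap\cG'},\qquad U=\phi(A\alpha)-\phi(A),\qquad D=\phi(A\alpha^1)-\phi(A).
\]
Define $U'$ and $D'$ from $\alpha'$ in the same way. Proposition~\ref{prop:loop} compares both $\Phi(A\alpha B)$ and $\Phi(A\alpha'B)$ with $\Phi(\bar A\beta B)$. Since $J$ depends on $B$ only through $z$, we may average over the rest of $B$. Jensen's inequality yields
\begin{equation}\label{eq:copies}
 \|J(U-U')\|\le CL\sqrt{\cD}.
\end{equation}

\smallskip\noindent\emph{Removing the constraint.}
Let $\E^0$ denote expectation when $\alpha^2$ and $\alpha^3$ are replaced by two consecutive legs. The martingale property gives $D=\E^0[U\mid A,\alpha^1]$. Put $v_t=\|M_t-M_{t-1}\|^2$, so that $\sum_{t\ge1}v_t\le\sigma^2$. Under $\E^0$, the length $|\alpha|$ has mean $3L$ and is independent of $|A|$ and of the chain. Averaging over $|A|$ gives
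\begin{equation}\label{eq:increments}
 \E^0U^2\le\frac{3L}{n_0}\sigma^2,\qquad
 \|D\|^2=\frac1{n_0}\sum_{s=0}^{n_0-1}\sum_{t=s+1}^{s+L}v_t\ge\frac L{n_0}\|M_{n_0}-M_L\|^2 .
\end{equation}

Let $\mathcal H$ be generated by $A$ and the first pieces of $\alpha$ and $\alpha'$. Given $A$, the first piece of $\alpha'$ is independent of $(\alpha,\beta)$, and the same holds with $\alpha$ and $\alpha'$ exchanged. Lemma~\ref{lem:triangle} thus gives $\E[1-J\mid\mathcal H]\le2\varepsilon_0$. By (B), the conditional density of $(\alpha^2,\alpha^3)$ with respect to two legs is at most $(1-\varepsilon_0)^{-2}\le1+3\varepsilon_0$. This density has mean one, so its variance is at most $3\varepsilon_0$. The conditional Cauchy--Schwarz inequality now gives
\[
 \bigl\|\E[U\mid\mathcal H]-D\bigr\|^2\le3\varepsilon_0\E^0U^2,\qquad
 \bigl\|\E[(1-J)U\mid\mathcal H]\bigr\|^2\le2\varepsilon_0\E U^2\le3\varepsilon_0\E^0U^2 .
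\]
Hence $\|D-\E[JU\mid\mathcal H]\|\le6\sigma\sqrt{\varepsilon_0L/n_0}$, and likewise for $D'$ and $U'$.

Given $A$, the variables $D$ and $D'$ are independent, identically distributed and centered. By \eqref{eq:copies},
\[
 \sqrt2\,\|D\|=\|D-D'\|\le CL\sqrt{\cD}+12\sigma\sqrt{\varepsilon_0L/n_0}.
\]
With \eqref{eq:increments}, this gives $\|M_{n_0}-M_L\|^2\le CnL\cD+144\varepsilon_0\sigma^2$. Inserting the three bounds in \eqref{eq:split}, we obtain $\sigma^2\le CnL\cD+\sigma^2/2$.
\end{proof}

\section{Random walk on the torus}\label{sec:torus}

Our slow observables cut the trace at a marker and measure the smaller of the two resulting arms. Such an observable jumps when the arms touch. In dimension six, we smooth this jump by an interaction spread over many scales. The following lemma, which is used again in Section~\ref{sec:bm}, shows that the interaction is already large at a contact.

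\subsection{Interaction of two touching trajectories}

From now on, $|x-y|$ denotes distance in the underlying metric space. Fix $r_0,A_0>0$ and an integer $J\ge1$, and put $r_l=2^lr_0$. For a trajectory $\xi$, let
\[
 \Theta_l(\xi)=r_l^{-1}\sup_{0\le s\le r_l^2}|\xi_s-\xi_0| .
\]
We call $\xi$ \emph{slow} if $\sum_{l=1}^J\Theta_l(\xi)\le A_0J$.

\begin{lemma}[Contact forces interaction]\label{lem:contact}
\textup{(a)} Let $\xi$ be a Markov process with $\E_xe^{\Theta_l(\xi)}\le C_0$ for all $x$ and $1\le l\le J$. Then $\xi$ fails to be slow with probability at most $(C_0e^{-A_0/2})^J$.

\textup{(b)} Let $\xi,\xi'$ be slow, with $|\xi_0-\xi_0'|\le2r_0$. Let $\nu,\nu'$ be measures giving mass at least $r_l^2/4$ to $(r_{l-1}^2,r_l^2]$ for $1\le l\le J$. Then
\[
 \iint_{[0,r_J^2]^2}\frac{\nu(ds)\,\nu'(dt)}{(r_0+|\xi_s-\xi'_t|)^4}\ge\frac J{16(2+2A_0)^4}.
\]
\end{lemma}

\begin{proof}
(a) Let $r_l\eta_l$ be the maximal displacement of $\xi$ during $[r_{l-1}^2,r_l^2]$ from its position at the start of that interval; for $l=1$, use $[0,r_1^2]$. Then $\Theta_l\le\sum_{k\le l}2^{k-l}\eta_k$, so $\sum_l\Theta_l\le2\sum_l\eta_l$. The Markov property gives $\E\exp(\sum_l\eta_l)\le C_0^J$. Apply Markov's inequality.

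(b) The square $(r_{l-1}^2,r_l^2]^2$ contributes at least $\frac1{16}(2+\Theta_l(\xi)+\Theta_l(\xi'))^{-4}$. Sum over $l$ and use convexity.
\end{proof}

\subsection{Reduction and the test function}

The walk stays put with probability $1/2$ and moves to each neighbor with probability $1/(4d)$. Its eigenvalues are nonnegative and are indexed by $k\in\Z_N^d$, with $1-\lambda_k\asymp|k|^2/N^2$. Hence $\tmix\asymp1/\gamma\asymp N^2$ and $\cT\le CS$, where
\[
 S=N^6\quad(d\le5),\qquad S=N^6\log N\quad(d=6),\qquad S=N^d\quad(d\ge7).
\]
Theorem~\ref{thm:main} gives the upper bounds in Theorem~\ref{thm:torus}, and Lemma~\ref{lem:linear} gives $\sC_n\ge cnN^2$.

It remains to prove $\sC_n\ge cnL$ for $d\ge6$, where in this section $L=\min\{n,\sqrt{S/n}\}\le S^{1/3}$. In view of the linear bound, we may assume that $N$ is large and $L\ge N^2$. Then
\begin{equation}\label{eq:range}
 N^2\le L\le n,\qquad nL^2\le S,\qquad nL\le S/N^2\le N^{d-1}.
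\end{equation}

Write $\langle x\rangle=1+|x|$ and $G=\sum_{t=0}^nP^t$. Periodizing the Gaussian upper bound on $\Z^d$~\cite{HSC} gives, for $t\ge1$,
\begin{equation}\label{eq:hk}
 P^t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}+CN^{-d},\qquad
 G(x,y)\le C\langle x-y\rangle^{2-d}+CnN^{-d}.
\end{equation}
In particular, $P^t(x,y)\le CN^{-d}$ for all $t$ whenever $|x-y|\ge N/20$.

Let $\mathbf u$ be a coordinate vector, and put $\ell_0=\lfloor N/2\rfloor$, $a=0$ and $b=\ell_0\mathbf u$. Let $\Sigma=\{j\mathbf u:0<j<\ell_0\}$. Let $\Gamma$ consist of $\Sigma$ and all its neighbors other than $a$ and $b$. A count vector $k$, of any total mass, is \emph{marked} if
\[
 k=1\text{ on }\Sigma,\qquad k=0\text{ on }\Gamma\setminus\Sigma,\qquad k_a,k_b\ge1 .
\]

For $d\ge7$, put $\kappa=0$. For $d=6$, put $\kappa(x)=A_1\langle x\rangle^{-4}/\log N$, with $A_1$ chosen as follows. In Lemma~\ref{lem:contact}, take $r_0=1$ and $J=\lfloor\log_4N\rfloor$. The hypothesis of part~(a) holds by the maximal form of Azuma's inequality. Fix $A_0$ so that the failure probability is at most $N^{-10}$. Then fix $A_1$ so that $A_1/\log N$ times the bound in part~(b) is at least $1$.

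Set $F(k)=0$ if $k$ is not marked. If $k$ is marked, let $\mathcal C_a,\mathcal C_b$ be the components of $a,b$ in the subgraph induced by $\operatorname{supp}(k)\setminus\Sigma$. Set $F(k)=1$ if they coincide, and otherwise set
\[
 F(k)=\min\Bigl\{1,\ \frac{k(\mathcal C_a)\wedge k(\mathcal C_b)}L
 +\sum_{x\in\mathcal C_a,\,y\in\mathcal C_b}k_xk_y\kappa(x-y)\Bigr\}.
\]
Let $q=N^{-d}(4d)^{-\ell_0}$ be the probability of a straight crossing from $a$ to $b$ at a given time. Theorem~\ref{thm:torus} follows from the next proposition.

\begin{proposition}[A slow count function]\label{prop:torus}
We have $\Var(H_0)\ge cnq$ and $\cD(F)\le Cq/L$.
\end{proposition}

\subsection{Variance and energy}

\begin{proof}[Proof of Proposition~\ref{prop:torus}]
Call a path \emph{regular} if it consists of a straight crossing of $\Sigma$ between $a$ and $b$, in either direction, and two arms avoiding $\Gamma$. Read the arms outward, as $(Y_0,\dots,Y_i)$ from $b$ and $(Y'_0,\dots,Y'_j)$ from $a$. On such a path, $F$ takes the value $f_{i,j}$ defined as follows. If the arms come within distance one of each other, then $f_{i,j}=1$. Otherwise
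\[
 f_{i,j}=\min\Bigl\{1,\frac{1+(i\wedge j)}L+W_{i,j}\Bigr\},\qquad
 W_{i,j}=\sum_{s\le i,\ t\le j}\kappa(Y_s-Y_t').
\]
We use this definition for arbitrary arms, and also for $i=-1$, where it gives $0$.

\smallskip\noindent\emph{Exceptional paths.}
Call a path exceptional if its counts are marked but it is not regular. We claim that, for any fixed number of letters up to $n$, this has probability at most $CqnN^{-d}\le Cq/L$.

The visits of a marked path to $\Sigma$ form disjoint monotone runs, which can be entered and left only through $a$ and $b$. A run containing neither end of the path is therefore a full crossing or a single extreme site of $\Sigma$. In an exceptional path, the runs at the ends of the path thus cover all nonextreme sites of $\Sigma$.

If there are two such runs, there are $O(N)$ choices for them. The path must join the two extremes of $\Sigma$ in a prescribed number of steps, so each choice has probability at most $CqN^{-d}$. If there is one such run, there are $O(1)$ choices, and by reversal we may assume that it is initial. After leaving through one of $a,b$, the path must visit the other. Each choice then has probability at most $CqnN^{-d}$. This proves the claim.

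\smallskip\noindent\emph{Variance.}
We have $\Pp(H_0\ne0)\le Cnq\le1/2$, so $\Var(H_0)\ge\frac12\E H_0^2$. By \eqref{eq:hk}, a walk started at $-j_0\mathbf u$ makes on average at most $Cj_0^{3-d}+CnN^{1-d}$ visits to $\Gamma$ in $n$ steps. This is at most $1/2$ if $j_0$ is a large constant and $N$ is large. A walk from $a$ can first go straight to $-j_0\mathbf u$, so it avoids $\Gamma$ for $n$ steps with probability at least $c$. The same holds from $b$. At least $n/4$ crossing times give $i\wedge j\ge n/4$, and hence $F\ge1/4$ on regular paths. The corresponding events are disjoint, so $\E H_0^2\ge cnq$.

\smallskip\noindent\emph{Decomposition of the energy.}
Let $K^-=K_0-e_{X_{n-1}}$. Comparing $H_0$ and $H_1$ with the value of $F$ on their common letters, and using reversibility, gives $\cD(F)\le2\E(F(K_0)-F(K^-))^2$. Suppose that neither of these two paths is exceptional and that the difference is nonzero. Then the last letter completes the crossing, extends an arm, or destroys the marker by entering $\Gamma$. By the symmetry between $a$ and $b$,
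\begin{equation}\label{eq:torus-energy}
 \cD(F)\le\frac{Cq}L+Cq\sum_{\substack{i,j\ge0\\ i+j=n-\ell_0-1}}
 \E\Bigl[f_{i-1,j}\one_{\{Y_i\in\Gamma\}}+(f_{i,j}-f_{i-1,j})^2\Bigr],
\end{equation}
where $Y$ and $Y'$ are now independent unconditioned walks from $b$ and $a$. We show that each of the two sums is at most $C/L$.

\smallskip\noindent\emph{Returns to the marker.}
Let $\tau=\inf\{s:|Y_s-b|\ge N/8\}$. Each point of $\Gamma$ is at distance at least $N/16$ from $b$, or from every possible value of $Y_\tau$. So the terms with $i>\tau$ contribute at most $C|\Gamma|nN^{-d}\le C/L$.

Put $\tilde\kappa=\kappa+\one_{\{|\cdot|\le1\}}$. For $|y-b|\le N/8$, splitting at $|x-y|=N/8$ and using \eqref{eq:range} gives
\[
 \sum_xG(a,x)\tilde\kappa(y-x)\le CnN^{-d}\sum_x\tilde\kappa(x)+Cn\max_{|x|>N/8}\kappa(x)\le\frac CL .
\]
Since $f_{i-1,j}\le i/L+\sum_{s<i,\,t\le n}\tilde\kappa(Y_s-Y'_t)$, we get $\E[f_{i-1,j}\mid Y]\le\min\{1,Ci/L\}$ on $\{i\le\tau\}$. Also, $\Pp(Y_i\in\Gamma)\le Ci^{(1-d)/2}+CN^{1-d}$ for $i\ge1$. The terms with $i\le\tau$ therefore contribute at most
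\[
 \frac CL\sum_{i\ge1}i^{(3-d)/2}+CnN^{1-d}\le\frac CL .
\]

\smallskip\noindent\emph{Growth of an arm.}
The difference $f_{i,j}-f_{i-1,j}$ vanishes when $i\wedge j\ge L$, so only $O(L)$ terms remain. They satisfy
\[
 0\le f_{i,j}-f_{i-1,j}\le\frac1L+I_i+\one_{E_{i,j}},\qquad I_i=\sum_{t\le n}\kappa(Y_i-Y'_t),
\]
where $E_{i,j}$ is the event that $W_{i,j}<1$ and $|Y_i-Y'_t|\le1$ for some $t\le j$. The process $Z_t=Y_i-Y'_t$ is a lazy walk, and $Z_t$ has law $P^{i+t}(b,\cdot)$. In particular, $\Pp(Z_t=x)\le CN^{-d}$ for $|x|\le N/4$.

If $d\ge7$, then $I_i=0$ and $\Pp(E_{i,j})\le CnN^{-d}\le CL^{-2}$, which finishes the proof.

Let $d=6$. By \eqref{eq:hk}, $G\kappa(x)\le C(\langle x\rangle^{-2}+nN^{-4})/\log N$. Moreover, $\E\langle Z_t\rangle^{-6}\le CN^{-6}\log N$ and $\E\langle Z_t\rangle^{-4}\le CN^{-4}$. Since $n\le N^2\log N$ by \eqref{eq:range},
\[
 \E I_i^2\le2\sum_{t\le n}\E\bigl[\kappa(Z_t)\,G\kappa(Z_t)\bigr]
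 \le\frac{Cn}{\log^2N}\Bigl(\frac{\log N}{N^6}+\frac n{N^8}\Bigr)\le\frac{Cn}S\le\frac C{L^2}.
\]
Suppose that $|Y_i-Y'_t|\le1$ with $i\ge N$ and $N\le t\le j$. The trajectories $(Y_{i-s})_s$ and $(Y'_{t-s})_s$ have the increments of lazy walks. If both are slow, Lemma~\ref{lem:contact}(b) with counting measures gives $W_{i,j}\ge1$. Hence
\[
 \Pp(E_{i,j})\le CnN^{-6}\one_{\{i<N\}}+CN^{-5}+CnN^{-10}.
\]
The sum over the $O(L)$ relevant terms is at most $C(nN^{-5}+LN^{-5}+nLN^{-10})$. This is at most $C/L$, by \eqref{eq:range} and $L^3\le S$.
\end{proof}

\section{Brownian motion on a closed manifold}\label{sec:bm}

We now prove Theorem~\ref{thm:bm}. Integrals over $\sM$ refer to normalized volume, and $p_t$ is the corresponding heat kernel. Let $0=\omega_1<\omega_2\le\cdots$ be the eigenvalues of $-\Delta/2$. We use Weyl's law $\omega_i\asymp i^{2/d}$ for $i\ge2$, the uniform convergence $p_t\to1$ as $t\to\infty$, and the standard bounds~\cite{Grigoryan,Hsu}
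\begin{equation}\label{eq:bm-hk}
 p_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}+C,\qquad
 \Pp_x\Bigl(\sup_{s\le t}|X_s-x|>r\Bigr)\le Ce^{-cr^2/t}.
\end{equation}

\subsection{Passing to the continuum}

Let $h=T/n\le1$. Partition $\sM$ into finitely many cells of positive volume and diameter at most $\eta$, and choose a point $x_U$ in each cell $U$. The kernel $P(U,V)=\Pp(X_h\in V\mid X_0\in U)$ is reversible and strictly positive. It is the compression of $e^{h\Delta/2}$ to the functions that are constant on cells, so $0\le\lambda_i\le e^{-h\omega_i}$ by the min--max principle. Since $e^{-2x}(1-e^{-x})^{-3}\le(2\sinh(x/2))^{-3}\le x^{-3}$,
\[
 \cT\le h^{-3}S_{\sM},\qquad S_{\sM}=\sum_{i\ge2}\omega_i^{-3}.
\]
By Weyl's law, $S_{\sM}$ is finite exactly when $d\le5$.

For fixed $j\ge1$, the density of $P^j$ converges uniformly to $p_{jh}$ as $\eta\to0$. Choose $t_0$ so that $p_t\ge0.95$ for $t\ge t_0$, and take $j=\lceil t_0/h\rceil$. For small $\eta$, we have $P^j(U,\cdot)\ge0.9\,\pi$ for all $U$, and hence $\tmix\le C/h$.

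Apply Theorem~\ref{thm:main} to $k\mapsto F(h\sum_Uk_U\delta_{x_U})$, and let $\eta\to0$. With $\mu^h=h\sum_{j<n}\delta_{X_{jh}}$, we obtain
\[
 \Var F(\mu^h)\le C\Bigl(T+\min\bigl\{T^2,\sqrt{TS_{\sM}}\bigr\}\Bigr)\,
 \E\Bigl(\frac{F(\mu^h+h\delta_{X_T}-h\delta_{X_0})-F(\mu^h)}h\Bigr)^2 .
\]
The measures of mass $T$ form a compact set, on which $F$ and $F'$ are bounded. As $h\to0$, the variance tends to $\Var F(\mu_T)$ and the expectation tends to $2\cD(F)$. This proves both upper bounds in Theorem~\ref{thm:bm}.

For a normalized eigenfunction $f$ with eigenvalue $\omega_2$, the function $F(\mu)=\int f\,d\mu$ has energy $1-e^{-\omega_2T}$ and variance at least $T(1-e^{-\omega_2T})/\omega_2$. So $\sC_T(\sM)\ge T/\omega_2$, which completes the case $d\le5$.

\subsection{A Poisson test function}

Let $d\ge6$ and fix $T\ge1$. We construct $C^1$ functions $F$, indexed by $h\to0$. In the rest of this section, $\lesssim$ and $o(\cdot)$ may depend on $T$, whereas $C$ and $c$ do not. Put
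\[
 \rho=h^{0.49},\qquad\rho_1=h^{0.45},\qquad\varepsilon=h^{0.42}.
\]
In Lemma~\ref{lem:contact}, take $r_0=\rho$ and $J=\lfloor0.02\log_2(1/h)\rfloor$. The hypothesis of part~(a) follows from \eqref{eq:bm-hk}. Fix $A_0$ so that the failure probability is at most $h^{d+3}$. Then fix $A_1$ so that $A_1/\log(1/h)$ times the bound in part~(b) is at least $1$. Up to time $r_J^2$, a slow trajectory moves by at most $A_0Jr_J=o(\rho_1)$.

Let $B_r$ be the closed ball of radius $r$ about a fixed point $x_*$. Take a continuous $\zeta:\sM\to[0,1]$ equal to $0$ on $B_{\varepsilon/2}$ and to $1$ off $B_\varepsilon$. Take a continuous $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\[
 \kappa(x,y)=\frac{A_1}{\log(1/h)}\,\frac{\chi(|x-y|/\rho_1)}{(\rho+|x-y|)^4},\qquad
 \mathsf w(x,y)=\zeta(x)\zeta(y)\bigl[\chi(|x-y|/\rho)+h^2\kappa(x,y)\bigr].
\]
For a finite multiset $\Pi$ in $\sM$, maximize over its two-colorings:
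\[
 f(\Pi)=\max_{\Pi=\Pi^+\sqcup\,\Pi^-}\min\bigl\{T,h|\Pi^+|,h|\Pi^-|\bigr\}\,(1-W)_+,\qquad
 W=\sum_{x\in\Pi^+,\,y\in\Pi^-}\mathsf w(x,y).
\]
This function takes values in $[0,T]$ and is continuous in the positions of the points. Let $\Pi$ be a Poisson process of intensity $\mu/h$, and set
\[
 F(\mu)=\E f(\Pi)=e^{-\mu(\sM)/h}\sum_{k\ge0}\frac1{h^kk!}\int f\,d\mu^{\otimes k}.
\]
Termwise differentiation shows that $F$ is $C^1$, with
\begin{equation}\label{eq:poisson}
 F'(\mu,x)=h^{-1}\,\E\bigl[f(\Pi+\delta_x)-f(\Pi)\bigr].
\end{equation}
For $\mu=\mu_T$, we realize $\Pi$ as $\{X_s:s\in\cN\}$, where $\cN$ is an independent Poisson process of rate $1/h$ on $[0,T]$.

Let $\tau$ and $\tau'$ be the first and last times in $[0,T]$ at which $X\in B_\varepsilon$. If there are none, set $\tau=\infty$ and $\tau'=0$. For $a\in\{0,3/2\}$, \eqref{eq:bm-hk} gives
\[
 G_a(x,y):=\int_0^{2T}t^ap_t(x,y)\,dt\lesssim|x-y|^{2+2a-d}.
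\]
From any point of $B_\varepsilon$, the process stays in $B_{3\varepsilon/2}$ for a time $c\varepsilon^2$ with probability at least $1/2$. By the strong Markov property,
\[
 \Pp_x(X\text{ visits }B_\varepsilon\text{ during }[t,T])\le C\varepsilon^{-2}\int_t^{2T}\Pp_x(X_s\in B_{3\varepsilon/2})\,ds .
\]
Taking $t=0$, or integrating against $t^{1/2}dt$, yields
\begin{equation}\label{eq:hit}
 \Pp(\tau\le T)\le CT\varepsilon^{d-2},\qquad
 \E_x\bigl[(\tau')^a;\,\tau\le T\bigr]\lesssim\varepsilon^{d-2}\bigl(\varepsilon\vee|x-x_*|\bigr)^{2+2a-d}.
\end{equation}
In particular, $\E_x(\tau')^{3/2}\lesssim\varepsilon^3$ for all $x$.

\begin{lemma}[Energy]\label{lem:bm-energy}
As $h\to0$, we have $\E F(\mu_T)\to0$ and $\cD(F)\le(CT+o(1))\,\varepsilon^{d-2}$.
\end{lemma}

\begin{proof}
By reversibility, $\cD(F)\le2\E F'(\mu_T,X_0)^2$. Let $\cG$ be the event on which the following hold.
\begin{enumerate}
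\item[(i)] Every subinterval of $[0,T]$ of length $t\ge h^{0.99}$ contains between $t/(2h)$ and $2t/h$ points of $\cN$.
\item[(ii)] $|X_s-X_t|\le\rho$ whenever $s,t\in[0,T]$ and $|s-t|\le h^{0.99}$.
\item[(iii)] The trajectory $(X_t)_{t\ge0}$ is slow, and so is $(X_{s-t})_{t\ge0}$ for every $s\in\cN$.
\end{enumerate}
By Poisson tail bounds, \eqref{eq:bm-hk} and a union bound over a grid, (i) and (ii) fail with probability smaller than any power of $h$. By the choice of $A_0$, it follows that $\Pp(\cG^c)\lesssim h^{d+2}$.

\smallskip\noindent\emph{Adding one point.}
Work on $\cG$. Consider a coloring of $\Pi$, or of $\Pi+\delta_{X_0}$, with $W<1$. Consecutive points are within distance $\rho$. So the color is constant on every time interval during which $X$ avoids $B_\varepsilon$.

If $\tau=\infty$, then $f(\Pi)=f(\Pi+\delta_{X_0})=0$. With \eqref{eq:hit}, this proves $\E F(\mu_T)\to0$. If $\tau\le T$, one color occurs only in $[0,\tau']$. The factor $\min\{T,h|\Pi^+|,h|\Pi^-|\}$ is then at most
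\[
 m_*=2\tau'+\varepsilon^2 ,
\]
and so are both values of $f$. Restricting a coloring shows that $f(\Pi+\delta_{X_0})\le f(\Pi)+h$.

For a bound in the other direction, suppose that $X_0\notin B_{2\varepsilon}$ and $f(\Pi)>0$. Take an optimal coloring of $\Pi$. By (iii), $\tau>r_J^2$. Give $X_0$ the common color of the points before time $\tau$. Every point $X_s$ of the opposite color has $s\ge\tau$.

No such point lies within distance $2\rho$ of $X_0$. Otherwise, by (iii), the path would stay within $o(\rho_1)$ of $X_0$ during both $[0,r_J^2]$ and $[s-r_J^2,s]$. These intervals would carry constant and opposite colors. By (i), Lemma~\ref{lem:contact}(b) applies with $h$ times the counting measures of $\cN$, and it would give $W\ge1$.

Adding $X_0$ therefore increases $W$ by at most $h^2\sum_{s\in\cN,\,s\ge\tau}\kappa(X_0,X_s)$. Averaging over $\cN$ in \eqref{eq:poisson}, we obtain
\begin{equation}\label{eq:derivative}
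 |F'(\mu_T,X_0)|\le\one_{\{\tau\le T\}}+\frac{m_*}h\one_{\{X_0\in B_{2\varepsilon}\}}
 +m_*I\,\one_{\{X_0\notin B_{2\varepsilon}\}}+\frac Th\Pp(\cG^c\mid X),
\end{equation}
where $I=\int_{\tau\wedge T}^T\kappa(X_0,X_s)\,ds$.

\smallskip\noindent\emph{Second moments.}
The first term of \eqref{eq:derivative} has second moment at most $CT\varepsilon^{d-2}$. The last has second moment $\lesssim h^d=o(\varepsilon^{d-2})$. Since $m_*^2\lesssim(\tau')^{3/2}+\varepsilon^3$, the second has second moment $\lesssim h^{-2}\varepsilon^{d+3}=h^{0.1}\varepsilon^{d-2}$.

For the third term, fix $X_0=x$ with $u=|x-x_*|\ge2\varepsilon$. Expand $I^2$ as an integral over $\tau\le s\le t\le T$. By the Markov property at $t$, the factor $m_*^2$ may be replaced, up to a constant depending on $T$, by
\[
 \varepsilon^3+\tau^{3/2}+(s-\tau)^{3/2}+(t-s)^{3/2}.
\]
Apply the strong Markov property at $\tau$. The last three summands give terms bounded by
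\[
 \E_x\bigl[\tau^{a_1};\tau\le T\bigr]\,\sup_{z\in B_\varepsilon}
 \iint G_{a_2}(z,y)\,\kappa(x,y)\,G_{a_3}(y,y')\,\kappa(x,y')\,dy\,dy',
\]
where one exponent $a_i$ is $3/2$ and the others are $0$. The first summand gives the same expression with all $a_i=0$, multiplied by $\varepsilon^3\le u^3$. On the support of the integrand, $|z-y|\ge u/4$ and $|y-y'|\le u$. Moreover,
\[
 \iint\frac{\kappa(x,y)\kappa(x,y')}{|y-y'|^{d-2}}\,dy\,dy'
 \lesssim\frac1{\log^2(1/h)}\int_{|x-y|\le2\rho_1}\frac{dy}{(\rho+|x-y|)^6}
 \lesssim\frac{\rho_1^{d-6}}{\log(1/h)} .
\]
The last inequality uses $d\ge6$. By \eqref{eq:hit} and $\rho_1\le u$,
\[
 \E_x[m_*^2I^2]\lesssim\frac{\varepsilon^{d-2}u^{7-2d}\rho_1^{d-6}}{\log(1/h)}
 \le\frac{\varepsilon^{d-2}u^{1-d}}{\log(1/h)} .
\]
The function $|x-x_*|^{1-d}$ is integrable on $\sM$, so the third term has second moment $o(\varepsilon^{d-2})$.
\end{proof}

\begin{lemma}[Variance]\label{lem:bm-var}
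For all sufficiently small $h$, we have $\Var F(\mu_T)\ge cT^3\varepsilon^{d-2}$.
\end{lemma}

\begin{proof}
Condition on $X_t=y$, where $t\in[T/3,2T/3]$ and $y\in B_{\varepsilon/4}$. Color the points of $\Pi$ according to whether their times precede $t$. The past and the future are independent Brownian motions from $y$. By the symmetry of $\mathsf w$, the conditional mean of $W$ is at most
\begin{align*}
 h^{-2}\iint G_0(y,x)G_0(y,x')\,\mathsf w(x,x')\,dx\,dx'
 &\le h^{-2}\int_{\sM\setminus B_{\varepsilon/2}}G_0(y,x)^2\int\mathsf w(x,x')\,dx'\,dx\\
 &\lesssim\varepsilon^{4-d}\bigl(h^{-2}\rho^d+\rho_1^{d-4}\bigr)
 =h^{0.07d-0.32}+h^{0.03(d-4)} .
\end{align*}
This tends to zero. The sizes of the two color classes, multiplied by $h$, tend to $t$ and $T-t$ in probability. Thus $\E[F(\mu_T)\mid X_t=y]\ge T/3-o(1)$, uniformly in $t$ and $y$.

Let $Z=\int_{T/3}^{2T/3}\one_{\{X_t\in B_{\varepsilon/4}\}}dt$. Since $\E F(\mu_T)\to0$, we get $\Cov(F(\mu_T),Z)\ge(T/4)\E Z$ for small $h$. Also $\E Z\ge cT\varepsilon^d$, and the Markov property with \eqref{eq:bm-hk} gives $\E Z^2\le C(\varepsilon^2+T\varepsilon^d)\E Z$. The claim follows from $\Var F(\mu_T)\ge\Cov(F(\mu_T),Z)^2/\E Z^2$.
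\end{proof}

Lemmas~\ref{lem:bm-energy} and~\ref{lem:bm-var} give $\sC_T(\sM)\ge cT^2$ for $d\ge6$, with $c$ independent of $T$. This completes the proof of Theorem~\ref{thm:bm}.

\section{Conclusion}

Theorem~\ref{thm:main} separates two reasons why a nonlinear function of occupation counts can relax more slowly than every linear one. The first is slow escape from rare states, as in the examples of Xiang and Zhang, and it is controlled by $\tmix$. The second is that the trace can record the order in which it was drawn, and it is controlled by $\cT$. On tori and closed manifolds, the second effect changes the order of the constant precisely from dimension six on.

The numerical constants are not optimized, and the argument does not determine the exact worst-case constant on $m$ states. The matching lower bounds use the geometry of the two models treated here. We do not claim that \eqref{eq:main} is sharp for every reversible chain.

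\begin{thebibliography}{99}

\bibitem{AF} D. Aldous and J. A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph, 2002.

\bibitem{ARS} N. Arcozzi, R. Rochberg and E. Sawyer, Carleson measures for analytic Besov spaces, \emph{Rev. Mat. Iberoamericana} 18 (2002).

\bibitem{BDH} T. Bai, J.-F. Delmas and Y. Hu, Branching capacity of a random walk in $\Z^5$, arXiv:2404.19447.

\bibitem{BK} K. Balasubramanian and S. Kasiviswanathan, A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures, arXiv:2610.07728.

\bibitem{DEK} A. Dvoretzky, P. Erd\H{o}s and S. Kakutani, Double points of paths of Brownian motion in $n$-space, \emph{Acta Sci. Math. (Szeged)} 12 (1950).

\bibitem{Grigoryan} A. Grigor'yan, \emph{Heat Kernel and Analysis on Manifolds}, AMS and International Press, 2009.

\bibitem{HSC} W. Hebisch and L. Saloff-Coste, Gaussian estimates for Markov chains and random walks on groups, \emph{Ann. Probab.} 21 (1993).

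\bibitem{Hsu} E. P. Hsu, \emph{Stochastic Analysis on Manifolds}, AMS, 2002.

\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, \emph{Discrete Comput. Geom.} 13 (1995).

\bibitem{Lyons} T. J. Lyons, The critical dimension at which quasi-every Brownian path is self-avoiding, \emph{Adv. in Appl. Probab.}, supplement (1986).

\bibitem{MT} F. Martinelli and C. Toninelli, Towards a universality picture for the relaxation to equilibrium of kinetically constrained models, \emph{Ann. Probab.} 47 (2019).

\bibitem{PSSS} Y. Peres, T. Sauerwald, P. Sousi and A. Stauffer, Intersection and mixing times for reversible chains, \emph{Electron. J. Probab.} 22 (2017).

\bibitem{Posa} L. P\'osa, Hamiltonian circuits in random graphs, \emph{Discrete Math.} 14 (1976).

\bibitem{Schapira} B. Schapira, Branching capacity of a random walk range, arXiv:2303.17830.

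\bibitem{XXZ} Xiang, Xin and Zhang, work on sliding-window count kernels of strictly positive chains (2026), as described in~\cite{XZ}.

\bibitem{XZ} Y. Xiang and Z. Zhang, Poincar\'e's inequality on sliding-window occupation count kernels and the optimal normalized spectral-gap constant, arXiv preprint, September 2026.

\end{thebibliography}

\end{document}
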